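# The Bandwidth Cost of Hybrid Parallelism on a Static Direct-Connect Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jobs that arrange their nodes in an $m$-dimensional grid and run collectives along one axis at a time. On a static direct-connect topology of degree $d$, the usual design gives each axis its own ports, which slows some axis by a factor of at least $m$. We determine how much of this loss is necessary for allgather, when nodes may relay data but not code it.

For fixed $m$ and $d\to\infty$, the optimal slowdown is $1+(1+o(1))d^{-1/m}$. The lower bound holds for every topology. It is attained in logarithmically many steps on every grid whose sides are long enough relative to $d$. When $m$ grows with $d$, the optimal slowdown has integer plateaus. It tends to $1$ exactly when $m=o(\log d)$, and to $\rho+1$ when $d^{\rho-1}\log d\ll m\ll d^\rho$ for a fixed integer $\rho\ge1$. For all $d\ge11$ it is $\Theta(1+\log_d m)$. The last two upper bounds require side lengths divisible by a large number that depends on $d$ and $m$.

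## 1 Introduction

Large training jobs combine several forms of parallelism. Their nodes form a logical grid, with one axis for each form. Each communication phase runs a collective inside all the lines of one axis.

A direct-connect fabric gives each node $d$ ports, and rewiring them between phases is often too slow. Zhao et al. [1] construct efficient static topologies for collectives that span the whole cluster, and leave hybrid parallelism to future work. Their Cartesian product suggests the standard solution, in which each axis owns some of the ports. A torus works this way. However, the ports of the other axes then contribute nothing during a phase, and some axis gets at most $1/m$ of the node bandwidth.

This leads to the question: *How close to bandwidth-optimal can one static degree-$d$ topology be on all $m$ axes?*

Two obstacles stand in the way. First, a link lies inside a line of at most one axis, so most links can help only through relays outside the group. Second, whatever a relay receives uses up bandwidth that its own group needs. One might therefore expect relaying to cost a factor of two. It costs much less, because a relay can receive a chunk once and deliver it to many members of a group.

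Our results are as follows.

1. We construct **stencil topologies**, in which each node is a good relay for all axes. For fixed $m$, large $d$ and long enough sides, their slowdown is $1+(1+o(1))d^{-1/m}$, with a logarithmic number of steps.
2. We construct **layered topologies** for jobs with many axes. For $d\ge11$ and suitably divisible sides, their slowdown is $O(1+\log_d m)$.
3. We prove **two entropy lower bounds** for all topologies and all uncoded schedules. They match the constructions in the ranges given in the abstract. For fixed $m$ they also identify the asymptotic Pareto frontier: the product of the $m$ overheads is $1/d$.

The gains appear at moderate degree. As the sides grow, a two-axis job at degree 8 has slowdown tending to $4/3$ instead of $2$. A three-axis job at degree 26 has slowdown tending to $13/9$ instead of $3$.

## 2 Background & Related Work

**Topologies for hybrid parallelism.** TopoOpt [2] divides the degree between sub-topologies for different kinds of traffic. LIBRA [3] optimizes the division of bandwidth among network dimensions. HammingMesh [4] is designed around the grid structure of training jobs, and UB-Mesh [5] uses detours over otherwise idle links. McClure et al. [6] analyze placements of several forms of parallelism on tori and Clos networks, including placements that favor one collective at another's expense. These works study particular architectures. We optimize over all degree-$d$ topologies and placements, and we know of no earlier tight bounds for this problem.

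**Schedules for a given topology.** Pipelined tree packing gives throughput-optimal allgather on a given network [7, 8]. Recent work extends the approach to other collectives and to concurrent groups [9, 10]. We use the correspondence between schedules and trees from this literature, but our variable is the network itself.

**Borrowed tools.** Our lower bounds use Han's inequality [11], an entropy form of the Loomis–Whitney inequality [12]. Our shortcut links are a rescaled generalized de Bruijn graph [13]. Distributing dimensions among layers recalls cube-connected cycles [14], and spreading traffic over intermediate layers recalls Valiant routing [15].

## 3 Formal Model of Hybrid-Parallel Collectives

### 3.1 Grid, Topology & Schedule

The nodes form a **grid** $V=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}$, with $m\ge2$, all $n_i\ge2$, and $N=|V|$. An **axis-$i$ group** consists of the $n_i$ nodes that agree outside coordinate $i$.

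A **topology** is any digraph on $V$ with all in- and out-degrees equal to $d$. Choosing the digraph therefore also chooses the placement. Parallel links are allowed, and loops represent unused ports. A topology is **bidirectional** if its links come in opposite pairs, loops aside.

In an **axis-$i$ schedule**, every node starts with a shard of size $M/n_i$ and must deliver it to its axis-$i$ group. All these groups run at the same time. As in [1], shards may be cut into chunks, which cross links in synchronous comm steps. Any node may store, copy and forward any chunk. Coding is not allowed. The $m$ axes have separate schedules on the same topology.

### 3.2 Cost Model

We use the cost model of [1]. Each link has bandwidth $B/d$. The total-hop latency $T_L$ is $\alpha$ times the number of steps. Let $L_i$ be the sum, over the steps of the axis-$i$ schedule, of the largest link load in that step, measured in shards. The bandwidth runtime is $T_B=L_i\frac{M/n_i}{B/d}$.

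A topology dedicated to axis $i$ can achieve $T_B^*=\frac MB\cdot\frac{n_i-1}{n_i}$. The **slowdown** of axis $i$ is
$$\sigma_i=\frac{T_B}{T_B^*}=\frac{d\,L_i}{n_i-1}\ \ge 1 .$$
Let $\sigma^*(d,m)$ be the infimum of $\max_i\sigma_i$ over all $m$-axis grids, degree-$d$ topologies and schedules.

All our constructions are bidirectional. Removing duplicate receptions and reversing a schedule thus gives reduce-scatter at no greater cost, and concatenating the two gives allreduce [1]. Our lower bounds concern allgather.

## 4 Overview of Our Approach

Relaying cannot rescue a design that assigns ports to axes.

**Proposition 1.** *If every link changes at most one coordinate, then $\sum_i1/\sigma_i\le1$. In particular, $\max_i\sigma_i\ge m$.*

Links that change several coordinates remove this barrier. Our first main result describes what they can achieve for a fixed number of axes.

**Theorem 2 (Few axes).** *Fix $m\ge2$ and $c_1,\dots,c_m>0$, and let $d\to\infty$.*

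*(a) Suppose $\prod_ic_i\ge1$. Every grid whose sides are large enough in terms of $d$ has a bidirectional degree-$d$ topology with schedules satisfying*
$$\sigma_i\le1+(c_i+o(1))\,d^{-1/m},\qquad T_L\le\Big(\big(\tfrac m{m-1}+o(1)\big)\log_dn_i+C\Big)\alpha$$
*for every $i$. Here $C$ may depend on $d$, but neither $C$ nor the $o(1)$ terms depend on the grid.*

*(b) Suppose $\prod_ic_i<1$. For large $d$, no degree-$d$ topology on any grid has $\sigma_i\le1+c_id^{-1/m}$ for all $i$.*

*In particular, $\sigma^*(d,m)=1+(1+o(1))d^{-1/m}$.*

Reaching $n_i$ nodes takes at least $\log_dn_i-1$ steps. The leading latency term in (a) is therefore within a factor $\frac m{m-1}+o(1)$ of the Moore bound.

Our second main result lets the number of axes grow.

**Theorem 3 (Many axes).** *In (a) and (b), let $d\to\infty$ and $m=m(d)\ge2$.*

*(a) $\sigma^*(d,m)\to1$ if and only if $m=o(\log d)$.*

*(b) Fix an integer $\rho\ge1$. If $d^{\rho-1}\log d=o(m)$ and $m=o(d^\rho)$, then $\sigma^*(d,m)\to\rho+1$.*

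*(c) For all $d\ge11$ and $m\ge2$, $\sigma^*(d,m)=\Theta(1+\log_dm)$, with absolute constants.*

*The lower bounds hold on every grid. The upper bounds use bidirectional topologies and $O(\log n_i)+C(d,m)$ steps. They hold in (a) for all long enough sides, and in (b) and (c) when all sides are multiples of a number $Q(d,m)$.*

The next two sections give the constructions and lower bounds behind these theorems. All proofs are in the appendix.

## 5 Topology Constructions

### 5.1 Stencil Topologies

**Intuition:** Connect each node of a two-dimensional grid to its eight surrounding nodes. A node in the row above a given row has three neighbors in that row. It can receive a chunk from one of them and pass it to the other two. The six links that leave a row thus do useful work two thirds of the time, and the two links inside it always do. The row gets six links' worth of bandwidth out of eight. By symmetry, so does a column.

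**Definition (Stencil).** A *stencil* is a finite set $S\subset\mathbb Z^m$ with $0\in S=-S$ that meets every axis-parallel line in an interval or not at all. The nonempty intersections with lines in direction $i$ are its *$i$-sections*. Let $b_i$ be $|S|$ minus the number of $i$-sections. The topology $G_S$ has a link $u\to u+s$ for every $u\in V$ and $s\in S\setminus\{0\}$.

**Theorem 4.** *Let $S$ be a stencil with all $b_i>0$, let $\mu\ge1$ be an integer, and let $\varepsilon>0$.*

*(a) If $d\ge\mu(|S|-1)$, every grid with long enough sides has a bidirectional degree-$d$ topology with*
$$\sigma_i\le(1+\varepsilon)\frac d{\mu b_i}\qquad\text{for all }i.$$

*(b) If $d\ge\mu(|S|-1)+2m\Delta$ for an integer $\Delta\ge2$, the same holds with $T_L\le(\log_\Delta n_i+C)\alpha$, where $C$ does not depend on the grid.*

### 5.2 Layered Topologies

**Intuition:** With many axes, a node cannot have useful links for all of them. We instead stack layers, each with rings in only a few physical dimensions. We place the job so that one logical axis points along a different physical dimension in each layer. Traffic travels to a layer that has the right ring, goes around it, and returns. Whichever axis is active, the placement spreads its traffic over all links. Each delivery costs about one ring hop and $\rho$ return hops.

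**Definition (Block).** Let $X=\mathbb Z_D^\rho$ and $\mathbf 1=(1,\dots,1)\in X$. A *block* has nodes $(y,x)\in\mathbb Z_q^X\times X$, where $x$ is the *layer*. It has two kinds of bidirectional links.

1. *Ring links*, of multiplicity $\mu$, join $(y,z)$ and $(y+e_c,z)$ for each $c=z-t\mathbf 1$ with $t\in\mathbb Z_D$.
2. *Shift links*, of multiplicity $\nu$, join $(y,a_0\dots a_{\rho-1})$ and $(y,a_1\dots a_\rho)$ for each word $a_0\dots a_\rho$ over $\mathbb Z_D$.

A block has degree $2D(\mu+\nu)$. Given distinct $g_1,\dots,g_m\in X$, we let axis $i$ run along physical dimension $x+g_i$ in layer $x$. Three more ports per node connect the blocks.

**Theorem 5.** *Let $D\ge2$ and $\rho,\mu,\nu\ge1$ be integers with $D^\rho\ge m$ and $d\ge2D(\mu+\nu)+3$. For every $\varepsilon>0$ there are $Q$ and $C$ such that every grid whose sides are multiples of $Q$ has a bidirectional degree-$d$ topology with*
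$$\sigma_i\le(1+\varepsilon)\frac d{2D}\max\Big(\frac1\mu,\frac\rho\nu\Big),\qquad T_L\le(4\log_2n_i+C)\alpha\qquad\text{for all }i.$$

## 6 Lower Bounds

**Intuition:** To be an efficient relay for axis $i$, a node needs its out-neighbors to lie on few axis-$i$ lines. A set of $d$ points cannot lie on few lines in every direction.

**Theorem 6.** *For any topology and schedules, the numbers $p_i=d(1-1/\sigma_i)$ satisfy*
$$\sum_{i=1}^m(d+1-p_i)\ln\frac{d+1-p_i}{1+p_i}\ \le\ (d+1)\ln(d+1).$$

The second bound looks beyond the neighbors. If the slowdown is below $\rho+1$, broadcast trees must often place two members of a group within $\rho$ hops of a common node. A ball of radius $\rho$ cannot supply enough such pairs for too many axes.

**Theorem 7.** *For any topology and schedules, any integer $\rho\ge1$, and $W=3(2d)^\rho$,*
$$\sum_{i=1}^m\Big(\frac1{\sigma_i}-\frac1{\rho+1}\Big)\le\frac{W\ln W}d .$$

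## 7 Analytical Evaluation

Table 1 applies Theorem 4(a) to small stencils. These examples have no shortcut links, so their latency is linear in the group size.

| Axes $m$ | Degree $d$ | Stencil | $b_i$ | Slowdown | Ports split among axes |
|---|---|---|---|---|---|
| 2 | 6 | $\{0,1\}^2\cup\{0,-1\}^2$ | 4 | $3/2$ | $\ge2$ |
| 2 | 8 | $\{-1,0,1\}^2$ | 6 | $4/3$ | $\ge2$ |
| 2 | 24 | $\{-2,\dots,2\}^2$ | 20 | $6/5$ | $\ge2$ |
| 3 | 14 | $\{0,1\}^3\cup\{0,-1\}^3$ | 8 | $7/4$ | $\ge3$ |
| 3 | 26 | $\{-1,0,1\}^3$ | 18 | $13/9$ | $\ge3$ |

**Table 1: Worst-axis slowdown as the sides grow.** The last column is the bound of Proposition 1. We do not claim that these stencils are optimal at their degrees.

## 8 Concluding Remarks

For a fixed number of axes and large groups, the bandwidth lost by never reconfiguring vanishes as the degree grows, at the rate $d^{-1/m}$. With many axes and suitably divisible sides, the loss is logarithmic in $m$ rather than linear.

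We have not determined the exact optimum at small degree. Between the plateaus, where $m=\Theta(\log d)$ or $m$ lies between $d^\rho$ and $d^\rho\log d$, we know it only up to a constant factor. The layered construction needs very large grids. Whether coding can beat our lower bounds remains open.

## Appendix: Proofs

When an axis $i$ is fixed, we write $n,L,\sigma,p,b$ for $n_i,L_i,\sigma_i,p_i,b_i$. The *cost* of a schedule or phase is the sum of its per-step maximum link loads. In constructions, unused ports become loops, and traffic is split evenly over parallel copies of a link.

### A Schedules and Trees

**From schedules to trees.** Follow one element of a shard and keep only its first arrival at each node, breaking ties in a fixed way. This gives an out-tree that is rooted at the source and contains the source's group. We call the nodes of that group the tree's *members*. Give each tree a *weight* equal to the fraction of the shard that follows it. Then:

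- the trees at each root have total weight $1$, so all trees together have weight $N$;
- the trees using any one link have total weight at most $L$.

**From trees to schedules.** The converse is standard pipelining [7].

**Lemma 8.** *Suppose data is to be multicast along routes of depth at most $h$, with total load at most $\lambda$ on each link. For every integer $P\ge1$, this can be done in at most $h+P-1$ steps at cost at most $(1+h/P)\lambda$.*

*Proof.* Prune each route to a shortest-path tree, and cut its data into $P$ equal packets. Packet $j$ crosses the links at depth $s$ in step $j+s-1$. In each step a link carries at most one packet per tree, hence at most $\lambda/P$. ∎

**Proof of Proposition 1.** Suppose that $d_iN$ links change coordinate $i$, so that $\sum_id_i\le d$. An axis-$i$ tree visits all $n_i$ values of that coordinate, so it uses at least $n_i-1$ such links. Hence $d_iNL_i\ge N(n_i-1)$, which says $1/\sigma_i\le d_i/d$. ∎

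### B Stencil Topologies

**Lemma 9.** *Let $R=2r+1\ge3$. On $G_S$, all nodes $u$ can multicast one unit of data to $\{u+je_i:|j|\le r\}$ along routes of depth at most $R$, with load at most $(R+2|S|)/b$ on each link.*

*Proof.* Give each $i$-section $I$ the share $(|I|-1)/b$ of the data. These shares sum to $1$. All sources use translates of the same routes. The load on a link $u\to u+s$ can therefore be found by counting uses of the generator $s$ in the routes of one source.

Suppose $0\notin I$, and write $I=\{s,s-e_i,\dots,s-he_i\}$ with $h\ge1$. In an *upward round*, the current holder $u$ sends the share to the relay $u+s$. For $j=1,\dots,h$, the relay forwards it to $u+je_i$ using the generator $-(s-je_i)$. The node $u+he_i$ becomes the holder. A *downward round* negates all these generators.

Starting from the source, run $\lceil r/h\rceil$ rounds in each direction. This covers the required nodes at depth at most $2r$. One upward and one downward round together use each generator in $I\cup(-I)$ exactly once. The only other share that uses these generators belongs to the section $-I$, which has the same size. Their load is thus
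$$2\cdot\frac hb\Big\lceil\frac rh\Big\rceil\le\frac{2(r+h)}b\le\frac{R+2|S|}b .$$

The section through $0$ is $\{je_i:|j|\le h\}$ for some $h$, and its share is $2h/b$. If $h\ge1$, use the same rounds without a relay: the holder sends directly to the next $h$ nodes. The load is again $(2h/b)\lceil r/h\rceil$. ∎

**Proof of Theorem 4.** Use $\mu$ copies of every link of $G_S$.

(a) Apply Lemma 9 with the odd $R\in\{n,n+1\}$. The load is at most $(n+1+2|S|)/(\mu b)$. Lemma 8 with large $P$ gives the claim for large $n$.

(b) Fix a large constant $R_0$ and let $n\ge R_0$. Let $J=\Delta^t$ be the largest power of $\Delta$ that is at most $n/R_0$. Let $R$ be the least integer with $R\ge n/J$ and $R\equiv1\pmod{2\Delta}$. Then
$$R\le\Delta R_0+2\Delta,\qquad n\le JR\le n+2\Delta J .$$

Inside each axis-$i$ group, add the *shortcuts*
$$x\to\Delta x+Rc\pmod n,\qquad 0\le c<\Delta .$$
They form a $\Delta$-regular digraph. Indeed, let $g=\gcd(\Delta,n)$. A node $x'$ has a predecessor for a given $c$ exactly when $c\equiv x'\pmod g$. There are $\Delta/g$ such values of $c$, and each gives $g$ predecessors. Adding the shortcuts and their reverses for all axes takes $2m\Delta$ ports.

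*Phase 1.* Send every shard along all shortcut walks of length $t$. In step $s$ a link carries at most $\Delta^{s-1}$ shards, so the cost is at most $J$. The shard of $x$ ends at the nodes $Jx+Rj$ for $0\le j<J$. By regularity, each node is the end of exactly $J$ walks.

*Phase 2.* Each node multicasts the at most $J$ shards that ended there, using Lemma 9. The intervals of length $R$ centered at the nodes $Jx+Rj$ cover $JR\ge n$ consecutive residues. Hence every shard reaches its whole group.

Apply Lemma 8 to Phase 2 with $P=RR_0$. Since $J\le n/R_0$,
$$L\le\frac n{R_0}+\Big(1+\frac1{R_0}\Big)\Big(1+\frac{2\Delta+2|S|}{R_0}\Big)\frac n{\mu b}.$$
For large $R_0$ this is at most $(1+\varepsilon)(n-1)/(\mu b)$. Phase 1 takes $t\le\log_\Delta n$ steps. Phase 2 takes a number of steps bounded independently of the grid. ∎

### C Layered Topologies

**Proof of Theorem 5.** Let $q$ be a large multiple of $m$, and put $\theta=\frac1{2D}\max(1/\mu,\rho/\nu)$.

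*Placement.* Give the block node $(y,x)$ the local coordinates $\xi_i=y_{x+g_i}$, for $1\le i\le m$. Fixing $x$ and the other entries of $y$ leaves a *tile*, which $\xi$ identifies with $\mathbb Z_q^m$. A block consists of $F=|X|\,q^{|X|-m}$ tiles. Set $Q=q^2F$.

Cut the grid into subgrids of side $q$. Their number is divisible by $F$. Arrange them into sets of $F$, and identify each set with the tiles of one block. An axis-$i$ group is then a union of $n/q$ *segments*, each of the form
$$\{(y+se_c,\,x):s\in\mathbb Z_q\},\qquad c=x+g_i .$$

*Multicast within segments.* Suppose each axis-$i$ segment has at most $A$ shards to distribute among its own nodes, and each node starts with at most $Am/q$ of them. We claim that routes of depth at most $q+2\rho$ do this with load at most $(1+m/q)\theta A$.

For layers $x$ and $z$, the concatenated word $xz$ spells a walk of $\rho$ shift links from $x$ to $z$. A source $(y,x)$ splits its data into $2D$ equal parts, indexed by $t\in\mathbb Z_D$ and a sign. Let $c=x+g_i$ and $z=c+t\mathbf 1$. Layer $z$ has ring links in dimension $c$.

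- The positive part follows the walk $xz$ to $(y,z)$ and takes $q-1$ ring hops in direction $e_c$. From each node reached by these hops, it returns to layer $x$ along the reverse of $xz$.
- The negative part follows the reverse of the walk $zx$ and takes $q-1$ ring hops in direction $-e_c$. It returns from each node reached along $zx$.

Each part reaches the whole segment. We first count loads ignoring multiplicities.

A directed ring link determines $c$, $z$ and the sign. It therefore determines $t$, the layer $x=c-g_i$, and the segment. Its load is at most $A/(2D)$.

The $j$-th link of the walk $xz$ is named by the word $x_j\dots x_\rho z_1\dots z_j$. This word contains both $x_j$ and $z_j$, so it determines $t$ through $z=x+g_i+t\mathbf 1$. It then determines $x_1,\dots,x_{j-1}$ from $z_1,\dots,z_{j-1}$. Thus, for each $j$, a link is the $j$-th link of at most one walk $xz$. The same argument applies to the walks $zx$.

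A directed shift link carries return traffic of only one sign, and outbound traffic of only the other. So it serves at most $\rho$ pairs $(x,t)$ in each role. A return use carries at most $A/(2D)$, from one segment. An outbound use carries at most $(Am/q)/(2D)$, from one source. Its load is at most $\rho(1+m/q)A/(2D)$. Dividing by the multiplicities proves the claim.

*Connecting the segments.* Call a node an *axis-$i$ gateway* if $\xi_1+\dots+\xi_m\equiv i\pmod m$. Every node is a gateway for exactly one axis. Every axis-$i$ segment contains $q/m$ axis-$i$ gateways.

For each axis-$i$ group and each $r\le q/m$, join the $r$-th axis-$i$ gateways of its segments by a bidirectional balanced binary tree. This adds at most three ports per node in total.

*Schedule.* There are three phases.

1. Every node multicasts its shard within its segment. The claim applies with $A=q$.
2. Each segment assigns $m$ of its $q$ shards to each of its axis-$i$ gateways. The gateways broadcast these shards on their binary trees. The load is at most $nm/q$, and the depth is at most $2\log_2n$.
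3. Each axis-$i$ gateway multicasts the $nm/q$ shards of its tree within its segment. The claim applies with $A=n$.

Apply Lemma 8 with $P=h$ to Phase 2, and with $P=qh$ to the other phases. This takes at most $4\log_2n+C$ steps and gives
$$L\le\Big(1+\frac1q\Big)\Big(1+\frac mq\Big)\theta(n+q)+\frac{2nm}q .$$
Since $n\ge q^2$, a large enough $q$ makes this at most $(1+\varepsilon)\theta(n-1)$. ∎

### D Lower Bounds

For a random point $U$ in a product of $m$ finite sets, Han's inequality [11] states that
$$\sum_iH(U_i\mid U_{-i})\le H(U),\tag{1}$$
where $U_{-i}$ omits coordinate $i$. It follows from the chain rule, because conditioning does not increase entropy. We use natural logarithms.

**Proof of Theorem 6.** This proof uses only out-degrees. Replace each loop by an unused link to some other node.

*Deliveries and relays.* Fix an axis $i$ and take the trees of Appendix A. Let $Y(w,u)$ be $1/L$ times the weight of the trees that use a link $w\to u$ and have $u$ as a member. For a group $\ell\not\ni w$, let $r(w,\ell)$ be $1/L$ times the weight of the trees that are rooted in $\ell$ and contain $w$.

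Each tree has $n-1$ links entering members and one link entering each of its other nodes. The total load is at most $NdL$. Hence
$$\sum_{w,u}Y(w,u)=\frac{N(n-1)}L=N(d-p),\qquad\sum_{w,\ell}r(w,\ell)\le Np.\tag{2}$$
Also, $Y(w,u)$ is at most the number of links $w\to u$. A tree enters $u$ at most once, so $Y(w,u)\le r(w,\ell)$ whenever $u\in\ell\not\ni w$.

*Neighborhoods as point sets.* Represent the $j$-th link from $w$ to $u$ by the point obtained from $u$ by replacing every coordinate $u_l\ne w_l$ with the pair $(u_l,j)$. These points and $w$ form a set $S_w$ of $d+1$ distinct points. This set does not depend on the axis.

The axis-$i$ lines of $S_w$ are of two kinds. One line passes through $w$, and holds $w$ and the links within its group. Every other line holds the $j$-th links from $w$ into $\ell$, for a single $j$ and a single group $\ell\not\ni w$. For $s\in S_w$, let $k_i(s)$ be the number of points of $S_w$ on its axis-$i$ line.

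Write $[a]=\min(1,\max(0,a))$. Give $w$ the value $y=1$, and give the $j$-th link $w\to u$ the value $y=[Y(w,u)-j+1]$. The values of the links $w\to u$ sum to $Y(w,u)$. On the line indexed by $(\ell,j)$, every value is at most $[r(w,\ell)-j+1]$. These bounds sum over $j$ to at most $r(w,\ell)$. Therefore
$$\sum_{s\in S_w}y(s)=1+\sum_uY(w,u),\qquad\sum_{s\in S_w}\frac{y(s)}{k_i(s)}\le1+\sum_\ell r(w,\ell).$$

*Averaging.* Choose $w$ uniformly, and then $s\in S_w$ uniformly. By (2),
$$\mathbb E[y]=\frac{d+1-p_i}{d+1},\qquad\mathbb E[y/k_i]\le\frac{1+p_i}{d+1}.$$
Since $0\le y\le1$, Jensen's inequality with weights $y$ gives
$$\mathbb E[\ln k_i]\ge\mathbb E[y\ln k_i]\ge\mathbb E[y]\ln\frac{\mathbb E[y]}{\mathbb E[y/k_i]}\ge\frac{d+1-p_i}{d+1}\ln\frac{d+1-p_i}{1+p_i}.$$
For $U$ uniform on $S_w$, the entropy $H(U_i\mid U_{-i})$ is the average of $\ln k_i$ over $S_w$. Thus (1) gives $\sum_i\mathbb E[\ln k_i]\le\ln(d+1)$, and the theorem follows. ∎

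**Proof of Theorem 7.** Discard loops and ignore link directions, so that each node meets at most $2d$ links.

*Weighted balls.* Let $\omega_z(u)$ be the number of walks from $z$ to $u$ of length between $1$ and $\rho$, plus $2d$ if $u=z$. These are integers, with total at most $W$ for each $z$. Summing over axis-$i$ groups $\ell$, define
$$E_i(z)=\sum_\ell\Big(\sum_{u\in\ell}\omega_z(u)-\max_{u\in\ell}\omega_z(u)\Big).$$
A distribution with largest probability $\pi$ has entropy at least $-\ln\pi\ge1-\pi$. Apply this on each line to a point $U$ distributed proportionally to $\omega_z$. Since $H(U)\le\ln W$, inequality (1) gives
$$\sum_iE_i(z)\le W\ln W.\tag{3}$$

*Small trees have nearby members.* Fix an axis $i$. For a tree $T$ with $|T|$ nodes and a node $z\in T$, let $\kappa_T(z)$ count the members within distance $\rho$ of $z$ in $T$. Put $\Phi(T)=\sum_{z\in T}\max(\kappa_T(z)-1,0)$. We claim that
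$$\Phi(T)\ge(n-1)-\frac{|T|-1}{\rho+1}.\tag{4}$$

If $|T|\le\rho$, then $\kappa_T(z)=n$ for every $z$, and (4) is clear. Otherwise, every member has at least $\rho+1$ tree nodes within distance $\rho$, counting itself. Then $\Phi(T)\ge(\rho+1)n-|T|$, which is at least $\rho+1$ times the right side of (4). As $\Phi(T)\ge0$, the claim follows.

The weighted sum of $|T|-1$ is the total link load, which is at most $NdL$. Summing (4) with weights therefore gives
$$\sum_T\mathrm{wt}(T)\,\Phi(T)\ge NdL\Big(\frac1\sigma-\frac1{\rho+1}\Big).\tag{5}$$

*Nearby members use link capacity.* The trees that contain $z$ and have $u$ within tree distance $\rho$ of $z$ weigh at most $L\omega_z(u)$ in total. For $u\ne z$, each such tree contains one of the walks counted by $\omega_z(u)$. For $u=z$, each contains one of the at most $2d$ links at $z$.

In each group, single out a node that maximizes $\omega_z$. The term $\max(\kappa_T(z)-1,0)$ is at most the number of other members within tree distance $\rho$ of $z$. Hence
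$$\sum_T\mathrm{wt}(T)\,\Phi(T)\le L\sum_zE_i(z).$$
Combine this with (5), divide by $L$, sum over $i$, and apply (3). ∎

### E The Main Theorems

**Proof of Theorem 2.** (a) By decreasing $c_1$, we may assume $\prod_ic_i=1$. Put $\Delta=\lfloor d^{1-1/m}/\ln d\rfloor$. Let $k_i$ be the least odd integer that is at least $d^{1/m}/c_i$. The centered box with sides $k_i$ has $K=\prod_ik_i$ points, where $d\le K=(1+o(1))d$.

Remove pairs $\pm s$ from the box in order of decreasing $\ell_1$-norm, stopping as soon as the remaining set $S$ has $|S|-1\le d-2m\Delta$. This order keeps all sections intervals, so $S$ is a stencil. It has at least $d-2m\Delta$ points and at most $K/k_i$ sections in direction $i$. Thus
$$b_i\ge d-2m\Delta-K/k_i=d\big(1-(c_i+o(1))d^{-1/m}\big).$$
Apply Theorem 4(b) with $\mu=1$ and $\varepsilon=1/d$. The latency bound follows from $\ln\Delta=(1-1/m-o(1))\ln d$.

(b) The assumed slowdowns give $p_i\le d(\sigma_i-1)\le c_id^{1-1/m}$. Each summand in Theorem 6 is decreasing in $p_i$ on $[0,d/2]$. After division by $d+1$, the $i$-th summand is therefore at least $\frac1m\ln d-\ln c_i-o(1)$. Summing gives $\ln\prod_ic_i\ge-o(1)$, which fails for large $d$.

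The formula for $\sigma^*$ follows by taking all $c_i=1$ in (a), and all $c_i=1-\delta$ in (b) for arbitrary $\delta\in(0,1)$. ∎

**Proof of Theorem 3.** (a) Suppose $m=o(\log d)$. Let $k$ be the largest odd integer with $k^m\le\sqrt d$, so that $k\to\infty$. Apply Theorem 4(b) to the centered cube of side $k$, with $\Delta=2$ and $\mu=\lfloor(d-4m)/(k^m-1)\rfloor$. Then $\mu b_i\ge(1-1/k)(1-o(1))d$, so $\sigma^*\to1$.

Conversely, suppose $\max_i\sigma_i\to1$. Then $p_i/d\to0$ uniformly in $i$. Each summand in Theorem 6, divided by $d+1$, tends to infinity uniformly. Hence $m=o(\log d)$.

(b) Theorem 7 gives
$$\frac1{\sigma^*}\le\frac1{\rho+1}+O\Big(\frac{d^{\rho-1}\log d}m\Big)=\frac1{\rho+1}+o(1).$$
For the upper bound, apply Theorem 5 with $\varepsilon=1/d$ and
$$D=\lceil m^{1/\rho}\rceil=o(d),\qquad\mu=\Big\lfloor\frac{d-3}{2D(\rho+1)}\Big\rfloor,\qquad\nu=\rho\mu .$$
The slowdown is at most $(1+1/d)\,d/(2D\mu)$, which tends to $\rho+1$.

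(c) Apply Theorem 5 with $D=\lfloor(d-3)/4\rfloor\ge2$, $\rho=\lceil\log_Dm\rceil$ and $\mu=\nu=\varepsilon=1$. The slowdown is at most $d\rho/D=O(1+\log_dm)$.

For the lower bound, take $\rho=\lfloor\frac14\log_{2d}m\rfloor$. If $\rho\ge1$, then $W\ln W\le W^2\le9\sqrt m$, and Theorem 7 gives
$$\frac1{\sigma^*}\le\frac1{\rho+1}+\frac1{\sqrt m}\le\frac2{\rho+1}.$$
If $\rho=0$, the inequality $\sigma^*\ge(\rho+1)/2$ is trivial. In both cases $\sigma^*\ge\max(1,\frac18\log_{2d}m)=\Omega(1+\log_dm)$. ∎
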